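\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Var}{Var}

\title{A sharp oracle inequality for all-subsets unbiased\\ risk estimation of a Gaussian covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lescornel, Loubes and Chabriac select a projection estimator of a $p\times p$ covariance matrix $\Sigma$ by Unbiased Risk Estimation (U.R.E.). The remainder in their oracle inequality exceeds the risk of the empirical covariance. For a large Gaussian sample and any collection of subsets of an orthogonal basis, even all $2^p$ of them, we determine the trade-off between this remainder and the leading constant. Suppose that $\log p/\sqrt n\to\gamma$ and that the oracle risk dominates $\|\Sigma\|_\op^2\log^2(e+p/n)/n$. Then the worst limiting ratio of the risk to the oracle risk is exactly $(1+\gamma^2)/(1-\gamma^2)$ for $0<\gamma<1$, and it is infinite for $\gamma>1$. For $\gamma=0$ the oracle risk is attained, with no complexity penalty. The upper bound extends to laws satisfying a logarithmic Sobolev inequality and, for $p=O(n)$, to a class of laws with $4+\eta$ moments.
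\end{abstract}

\section{Introduction}

A nonparametric estimator of the covariance of a process should itself be a covariance. A simple way to ensure this, due to \cite{BBLM}, is to keep finitely many terms in an expansion of the process. Suppose that $n$ independent copies of a centered process are observed at $p$ points, with covariance matrix $\Sigma$ and empirical covariance $S$. A set $m$ of basis functions defines a projection $\Pi_m$ and an estimator $\Pi_mS\Pi_m$. Given a collection $\mathcal M$ of such sets, one would like to reach the oracle risk in Frobenius norm,
\[
R_*=\min_{m\in\mathcal M}\E\|\Pi_mS\Pi_m-\Sigma\|^2 .
\]
Lescornel, Loubes and Chabriac \cite{LLC} choose $m$ by minimizing an unbiased estimator of the risk. They prove that the resulting estimator $\hat\Sigma$ satisfies, for all $a>0$,
\begin{equation}\label{old}
\E\|\hat\Sigma-\Sigma\|^2\le(1+a^{-1})R_*+(4+a)\frac{\tr\Phi}{n},\qquad\text{where }\frac{\tr\Phi}{n}=\E\|S-\Sigma\|^2 .
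\end{equation}
This bound cannot show that $\hat\Sigma$ improves on $S$, and the case $p\gg n$ is set aside in \cite{LLC}.

Classical theory suggests that little more can be said for large collections. In regression, the U.R.E. method is asymptotically optimal for small or ordered families \cite{Li,Kneip}, but its penalty is too weak for a search over all subsets \cite{BM}. When the mean of a Gaussian vector is zero, for instance, such a search incurs a fixed fraction of the risk of the raw observation. The known results for covariances also concern small collections. The inequalities of \cite{BBLM,BLL} have unspecified leading constants, and their remainders contain a sum over $\mathcal M$, which is exponential in $p$ when all subsets are allowed. Li and Zou \cite{LZ} obtain the constant one for the choice of a single bandwidth, for Gaussian data under decay conditions on $\Sigma$.

In this paper, we show that the estimator of \cite{LLC} behaves much better than the analogy with regression suggests. Let the data be Gaussian and let $\mathcal M$ be any collection of subsets of an orthogonal basis. For $n\ge n_0(\varepsilon)$ and $1\le L\le(1-\varepsilon)\sqrt n$, we prove
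\begin{equation}\label{new}
\E\|\hat\Sigma-\Sigma\|^2\le\Big(\frac{n+L^2}{n-L^2}+\varepsilon\Big)R_*+\varepsilon e^{-L}\,\frac{\tr\Phi}{n}+C_\varepsilon\frac{L^2\|\Sigma\|_\op^2}{n}.
\end{equation}
The matrix $\Sigma$ is arbitrary, and neither $p$ nor the size of $\mathcal M$ appears. The choice $L=\log(e+p/n)$ absorbs the middle term into the other two. We also show that the leading constant, the limit $\sqrt n$ on $L$, and the order of the last term are optimal.

The underlying reason is that a model with $k$ functions has about $k^2/2$ parameters, while naming it costs only about $k\log(ep/k)$. A similar effect makes AIC consistent in regression with many responses \cite{FSY}. For a general $\Sigma$ this count is not enough, because the variance of a model is unrelated to its cardinality. We instead replace each model by the span of about $L$ of its coordinates, drawn at random, and compare all these draws with one reference distribution. This controls the Frobenius error of all principal submatrices of $S$ at once, with the exact constant. For the single matrix $S-\Sigma$, sharp concentration was obtained in \cite{PNS} when the effective rank is $o(n^{1/6})$. The sampling idea comes from Maurey's empirical method \cite{Pisier} and from work on cut norms \cite{AVKK,RV}. The change of measure is in the spirit of PAC-Bayesian bounds, see \cite{Zhi}.

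Section~\ref{sec:frame} gives the assumptions and Section~\ref{sec:ms} recalls the estimator. The oracle inequality is stated in Section~\ref{sec:ure}. The examples of Section~\ref{sec:ex} show that it is sharp. The proofs are gathered in the Appendix.

\section{The statistical framework}\label{sec:frame}

We observe independent copies $x_1,\dots,x_n$ of a centered vector $x\in\R^p$ with covariance $\Sigma\ne0$. We set
\[
S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad \xi=S-\Sigma,\qquad\Phi=\Var(\mathrm{vec}(xx^\top)),\qquad r=\frac{\tr\Sigma}{\|\Sigma\|_\op}.
\]
Here $\|\cdot\|_\op$ is the operator norm. The Frobenius norm and product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order.

We write $x=Az$, where $A$ is a deterministic $p\times d$ matrix, $d$ is arbitrary, and $z$ is centered with identity covariance. Then $\xi=A\Gamma A^\top$ with $\Gamma=\frac1n\sum_iz_iz_i^\top-I$. We work under one of two assumptions.

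\begin{description}
\item[(H1)] The law of $z$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2K\,\E|\nabla f|^2$.
\item[(H2)] For some $\eta>0$, all matrices $B$ and all unit vectors $u$, we have $\Var(z^\top Bz)\le K\|B\|^2$ and $\E|u^\top z|^{4+\eta}\le K$.
\end{description}

Gaussian data satisfy (H1) with $K=1$. Independent uniform coefficients satisfy it with an absolute constant, so (H1) covers all the processes simulated in \cite{LLC}. Assumption (H2) holds when $z$ has independent coordinates with bounded moments of order $4+\eta$.

We will use the following known facts. The last one is the Hanson--Wright inequality of \cite{Ada}, applied to $(z_1,\dots,z_n)$. For the others, see \cite[Chapter 5]{Ledoux}.

\begin{prop}\label{known}
Under (H1), we have $K\ge1$ and $\Var(z^\top Bz)\le4K\|B\|^2$, and (H2) holds with $\eta=4$ and a constant depending only on $K$. For every $1$-Lipschitz function $f$ of $(z_1,\dots,z_n)$, every matrix $B$ and all $t>0$,
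\begin{gather}
\PP\big(f-\E f\ge\sqrt{2Kt}\big)\le e^{-t},\label{conc}\\
\PP\Big(|\langle B,\Gamma\rangle|>C_K\big(\|B\|\sqrt{t/n}+\|B\|_\op\,t/n\big)\Big)\le2e^{-t}.\label{hw}
\end{gather}
\end{prop}

\section{Model selection approach}\label{sec:ms}

In \cite{LLC}, $\Pi_m$ is the orthogonal projection onto the span of the functions indexed by $m$, evaluated at the observation points. \emph{We assume throughout that these projections commute.} This holds for arbitrary subsets of a family that is orthogonal on the design, and for nested subsets of any family. After an orthogonal change of basis, which affects neither the procedure nor our assumptions, each model is a set $m\subset\{1,\dots,p\}$ and $\Pi_m$ is a coordinate projection.

For a $p\times p$ matrix $B$, put $B_m=\Pi_mB\Pi_m$. The estimator $S_m$ has loss $b_m+\|\xi_m\|^2$ and risk $R(m)=b_m+v_m$, where
\[
b_m=\|\Sigma-\Sigma_m\|^2,\qquad v_m=\E\|\xi_m\|^2=\frac{\E|\Pi_mx|^4-\|\Sigma_m\|^2}{n}.
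\]
We fix $m_0\in\mathcal M$ with $R(m_0)=R_*$. An unbiased estimator of $v_m$ is
\[
\hat v_m=\frac1{n(n-1)}\sum_{i=1}^n\|\Pi_mx_ix_i^\top\Pi_m-S_m\|^2=\frac1{n-1}\Big(\frac1n\sum_{i=1}^n|\Pi_mx_i|^4-\|S_m\|^2\Big).
\]
The estimator of \cite{LLC} is $\hat\Sigma=S_{\hat m}$, where $\hat m$ minimizes over $\mathcal M$ the criterion
\[
\crit(m)=\|S-S_m\|^2+2\hat v_m=\|S\|^2-\|S_m\|^2+2\hat v_m .
\]
Set $\tau_m=\tr\Sigma_m$. Jensen's inequality gives
\begin{equation}\label{vhat}
\frac{(\tr S_m)^2-\|S_m\|^2}{n}\le\hat v_m\le\frac1{n(n-1)}\sum_{i=1}^n|\Pi_mx_i|^4 .
\end{equation}
It also gives $\tau_m^2\le nv_m+\|\Sigma_m\|^2\le nv_m+\|\Sigma\|_\op\tau_m$, whence
\begin{equation}\label{tau}
\tau_m^2\le2nv_m+\|\Sigma\|_\op^2,\qquad\text{and in particular}\quad(\tr\Sigma)^2\le2\tr\Phi+\|\Sigma\|_\op^2 .
\end{equation}

\section{The U.R.E. method over all subsets}\label{sec:ure}

Let $L\ge1$. We set $\gamma=KL/\sqrt n$ when working under (H1), and $\gamma=0$ when working under (H2). For $\delta\in(0,1)$, define
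\[
\ell=\frac L2+\log\frac2\delta,\qquad q=\Big\lceil\frac{\ell}{\delta^2}\Big\rceil,\qquad
T_m=\max\Big\{\tau_m,\ \frac{q\|\Sigma\|_\op}{\delta^2},\ \delta e^{-L/2}\tr\Sigma\Big\},\qquad w_m=\frac{T_m^2}n .
\]
We first control each random term of the criterion, uniformly over all subsets.

\begin{prop}\label{unif}
Assume (H1) with $\gamma\le1$, or (H2). There are constants $C$ and $\delta_0$, depending only on $K$ and $\eta$, such that the following holds for $\delta\le\delta_0$ and $n\ge n_0$. With probability at least $1-4e^{-q}$, for all $m\subset\{1,\dots,p\}$,
\begin{align}
\|\xi_m\|^2&\le(1+\gamma^2+C\delta)\,w_m,\label{u1}\\
\hat v_m&\ge(1-C\delta)\,w_m-w_\emptyset,\label{u2}\\
|\langle\Sigma_m-\Sigma_{m_0},\xi\rangle|&\le C\delta\,(b_m+w_m+b_{m_0}+w_{m_0}).\label{u3}
\end{align}
The integer $n_0$ depends only on $(\delta,K)$ under (H1), and only on $(\delta,K,\eta,L)$ under (H2).
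\end{prop}

Roughly, a search over subsets can raise the stochastic error of a model from $w_m$ to $(1+\gamma^2)w_m$, but it cannot lower the penalty $2w_m$. The net charge in the criterion is therefore at least $(1-\gamma^2)w_m$. The ratio of these two quantities is the constant in our main result.

\begin{theo}\label{main}
Let $\varepsilon\in(0,1)$ and $L\ge1$. Assume (H1) with $\gamma\le1-\varepsilon$, or (H2). For $n\ge n_0$, every $p$, every $\Sigma$ and every nonempty collection $\mathcal M$ of subsets of $\{1,\dots,p\}$,
\[
\E\|\hat\Sigma-\Sigma\|^2\le\Big(\frac{1+\gamma^2}{1-\gamma^2}+\varepsilon\Big)R_*+\varepsilon e^{-L}\,\frac{\tr\Phi}n+C_\varepsilon\frac{L^2\|\Sigma\|_\op^2}n .
\]
Under (H1), $C_\varepsilon$ and $n_0$ depend only on $(\varepsilon,K)$. Under (H2), they also depend on $\eta$, and $n_0$ depends on $L$.
\end{theo}

In asymptotic statements, $n\to\infty$, the constants $K$ and $\eta$ are fixed, and everything else may vary with $n$.

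\begin{cor}\label{eff}
Let $L_n=\log(e+\min\{p/n,r^2\})$ and suppose that
\begin{equation}\label{cond}
L_n^2\,\|\Sigma\|_\op^2=o(nR_*).
\end{equation}
If (H1) holds and $\limsup KL_n/\sqrt n\le\gamma<1$, then
\[
\limsup\frac{\E\|\hat\Sigma-\Sigma\|^2}{R_*}\le\frac{1+\gamma^2}{1-\gamma^2}.
\]
If (H2) holds and $L_n$ is bounded, for instance if $p=O(n)$, this upper limit is at most $1$.
\end{cor}

For Gaussian data, $nv_m=\tau_m^2+\|\Sigma_m\|^2$, so $nR_*\ge\|\Sigma\|^2$. The oracle risk is then attained, for every collection, as soon as $\log^2(e+p/n)$ is negligible with respect to both $n$ and the stable rank $\|\Sigma\|^2/\|\Sigma\|_\op^2$.

\begin{rem}
We do not address the cost of minimizing the criterion over all subsets. However, the proof only uses $\crit(\hat m)\le\crit(m_0)$. One may therefore minimize over a tractable collection $\mathcal M$ and then run any search among all subsets that decreases the criterion. Theorem~\ref{main} remains true for the output.
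\end{rem}

\section{Examples}\label{sec:ex}

In this section the data are Gaussian. The first example is an application, and the other three show that Theorem~\ref{main} is sharp.

\subsubsection*{Example 1}
Let $\Sigma$ be diagonal with entries $j^{-\alpha}$, $1\le j\le p$, in an unknown order, where $1/2<\alpha<1$ and $p\ge n$. Let $\mathcal M$ contain all subsets. Keeping the $n$ largest variances gives a risk $O(n^{1-2\alpha})$. Any model keeps or omits at least half of them, so $R_*\ge n^{1-2\alpha}/4$. The remainder in \eqref{old} is thus of order $(p/n)^{2-2\alpha}R_*$. By Corollary~\ref{eff}, the risk of $\hat\Sigma$ is at most $(1+o(1))R_*$ whenever $\log p=o(n^{1-\alpha})$.

\subsubsection*{Example 2}
The leading constant is attained.

\begin{prop}\label{ex2}
Let $\log p/\sqrt n\to\gamma\in(0,1)$. There are diagonal matrices $\Sigma$ and collections $\mathcal M$ satisfying \eqref{cond} for which
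$\E\|\hat\Sigma-\Sigma\|^2/R_*\to(1+\gamma^2)/(1-\gamma^2)$.
\end{prop}

\subsubsection*{Example 3}
Beyond $\log p=\sqrt n$, the method fails even for white noise.

\begin{prop}\label{ex3}
Let $\log p/\sqrt n\to\gamma\in(1,\infty)$, let $\Sigma=I$, and let $\mathcal M$ contain all subsets. Then \eqref{cond} holds and
$\E\|\hat\Sigma-\Sigma\|^2/R_*=\exp\big((\gamma-1+o(1))\sqrt n\big)$.
\end{prop}

\subsubsection*{Example 4}
One large eigenvalue makes the last term of Theorem~\ref{main} necessary.

\begin{prop}\label{ex4}
Let $L=\log(p/n)\to\infty$ with $L=o(\sqrt n)$. Let $\Sigma=\mathrm{diag}(\sqrt{np},1,\dots,1)$ and let $\mathcal M$ contain all subsets. Then $R_*$ and $e^{-L}\tr\Phi/n$ are $O(\|\Sigma\|_\op^2/n)$, whereas
\[
\E\|\hat\Sigma-\Sigma\|^2\ge\Big(\frac38-o(1)\Big)\frac{L^2\|\Sigma\|_\op^2}n .
\]
\end{prop}

\section{Appendix}

In the proofs of the upper bounds, we normalize $\|\Sigma\|_\op=1$ and discard the coordinates with zero variance. The constants $C$ and $C_0$ depend only on $K$ and $\eta$. We take $\delta$ small in terms of these constants, and then $n\ge n_0$. In particular,
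\[
\ell\ge2,\qquad q\ge\delta^{-2},\qquad\ell\le\delta^2q\le\sqrt n .
\]
For a $d\times d$ matrix $B$, set
\begin{equation}\label{nu}
\nu(B)=\frac{\delta q}{\sqrt n}\|B\|+\frac{\delta^2q^2}n\|B\|_\op\le\frac{2q}{\sqrt n}\|B\| .
\end{equation}
We begin with two lemmas. The first concerns a fixed subspace.

\begin{lem}\label{fixed}
Under the assumptions of Proposition~\ref{unif}, for every deterministic orthogonal projection $P$ and matrix $B$, both of rank at most $q$,
\begin{align}
\E\Big(\frac n{q^2}\|P\Gamma P\|^2-1-\gamma^2-C_0\delta\Big)_+&\le\delta e^{-q(\ell+1)},\label{e1}\\
\E\Big(\frac{|\langle B,\Gamma\rangle|}{\nu(B)}-C_0\Big)_+^2&\le e^{-4q\ell},\label{e2}
\end{align}
with the convention $0/0=0$.
\end{lem}

\begin{proof}
\emph{Under (H1).} Apply \eqref{hw} with $t=s\delta^2q^2\ge sq\ell$, where $s\ge1$. This gives $\PP(|\langle B,\Gamma\rangle|>Cs\,\nu(B))\le2e^{-sq\ell}$, and \eqref{e2} follows by integration.

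Let $Z$ be the matrix whose $i$-th row holds the coordinates of $Pz_i$ in an orthonormal basis of the range of $P$. Put $\Psi(Z)=Z^\top Z/n-I$, so that $\|P\Gamma P\|=\|\Psi(Z)\|$. Consider the closed set
\[
\mathcal A=\{Z_0:\ n\|\Psi(Z_0)\|^2\le(1+4\delta)q^2,\ \|\Psi(Z_0)\|_\op\le1\}.
\]
We have $n\E\|\Psi(Z)\|^2\le\E|Pz|^4\le q^2+4Kq\le(1+\delta)q^2$. By Markov's inequality, $Z$ satisfies the first condition with probability at least $2\delta$. By \eqref{hw} and a $1/4$-net of the sphere, the second fails with probability at most $2\cdot9^qe^{-n/C}\le\delta$. Hence $\PP(Z\in\mathcal A)\ge\delta$.

Let $f$ be the Frobenius distance from $Z$ to $\mathcal A$. Applying \eqref{conc} to $-f$ gives $\E f\le\sqrt{2K\log(1/\delta)}\le\delta\sqrt{2Kq\ell}$. With $f_0=(1+\delta)\sqrt{2Kq(\ell+2)}$, we deduce from \eqref{conc} that
\begin{equation}\label{ftail}
\PP(f>f_0+s)\le e^{-q(\ell+2)-s^2/(2K)},\qquad s\ge0 .
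\end{equation}
Write $Z=Z_0+\Delta$ with $Z_0\in\mathcal A$ and $\|\Delta\|=f$. Then
\[
\Psi(Z)=\Big(\Psi(Z_0)+\frac{\Delta^\top\Delta}n\Big)+\frac{Z_0^\top\Delta+\Delta^\top Z_0}n .
\]
Since $\langle\Psi(Z_0),\Delta^\top\Delta\rangle\le f^2$, $\|\Delta^\top\Delta\|\le f^2$ and $\|Z_0\|_\op\le\sqrt{2n}$, we get
\[
\frac{\sqrt n}q\|\Psi(Z)\|\le\Big(1+4\delta+\frac{2f^2}{q^2}+\frac{f^4}{nq^2}\Big)^{1/2}+\frac{3f}q .
\]
Now $f_0/q\le C\delta$ and
\[
\frac{f_0^2}{q\sqrt n}=(1+\delta)^2\,\frac{2K(\ell+2)}{\sqrt n}\le\gamma+C\delta .
\]
So $n\|\Psi(Z)\|^2/q^2$ is at most $1+\gamma^2+C_0\delta$ if $f\le f_0$, and at most $C(1+(f-f_0)^4)$ otherwise. By \eqref{ftail}, the left side of \eqref{e1} is at most $Ce^{-q(\ell+2)}<\delta e^{-q(\ell+1)}$.

\emph{Under (H2).} Here $q$ and $\ell$ do not depend on $n$. Suppose that \eqref{e1} fails along a sequence of laws and projections with $n\to\infty$. The matrix $\sqrt n\,\Psi(Z)$ has at most $q^2$ entries. It is a normalized sum of i.i.d.\ centered terms, with covariance operator at most $K\,\mathrm{Id}$ and bounded moments of order $2+\eta/2$. By Lyapunov's theorem, a subsequence converges in law, together with its second moments, to a centered Gaussian matrix $g$. Its covariance is at most $K\,\mathrm{Id}$, and $\E\|g\|^2\le q^2+Kq$. Gaussian concentration gives
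\[
\PP\big(\|g\|>(1+\delta)q+\sqrt{2Kt}\big)\le e^{-t}.
\]
Integrating over $t\ge q(\ell+2)$ yields $\E(\|g\|^2/q^2-1-C_0\delta)_+\le Ce^{-q(\ell+2)}<\delta e^{-q(\ell+1)}$, a contradiction.

For \eqref{e2}, apply the same argument to $\sqrt n\langle B,\Gamma\rangle/\|B\|$. Its limit $g$ is a real centered Gaussian variable of variance at most $K$. It suffices to note that $\nu(B)\ge\delta q\|B\|/\sqrt n$ and that $\E(|g|/(\delta q)-C_0)_+^2<e^{-4q\ell}$ for $C_0$ large, because $\delta^2q^2\ge q\ell$.
\end{proof}

The second lemma shows that a random span retains the Frobenius norm, with a constant close to one.

\begin{lem}\label{span}
Let $y_1,\dots,y_q$ be i.i.d.\ vectors with $|y_a|\le1$ and $\Lambda=\E y_1y_1^\top\preceq(\delta^2/q)I$. Let $P$ be the orthogonal projection onto their span. For every deterministic symmetric matrix $B$,
\[
\E\|PBP\|^2\ge(1-5\delta)\,q(q-1)\tr(\Lambda B\Lambda B).
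\]
\end{lem}

\begin{proof}
Let $P_a$ be the projection onto the span of $y_1,\dots,y_a$, with $P_0=0$. Since $|y_{a+1}|\le1$, we have $P_{a+1}-P_a\succeq(I-P_a)y_{a+1}y_{a+1}^\top(I-P_a)$. The inequality $|u-u'|^2\ge(1-\delta)|u|^2-|u'|^2/\delta$ then gives
\[
\E[P_{a+1}-P_a\mid y_1,\dots,y_a]\succeq(I-P_a)\Lambda(I-P_a)\succeq(1-\delta)\Lambda-\frac\delta qP_a .
\]
Put $f_a=\E\tr(P_aBP_aB)$, $g_a=\E\tr(P_aB\Lambda B)$ and $h=\tr(\Lambda B\Lambda B)$. Both sequences are nondecreasing and start at zero. Take the product of the last display with the semidefinite matrices $B\Lambda B$ and $BP_aB$. We obtain
\[
g_{a+1}-g_a\ge(1-\delta)h-\frac\delta qg_a,\qquad f_{a+1}-f_a\ge2(1-\delta)g_a-\frac{2\delta}qf_a .
\]
Summing yields $(1+\delta)g_a\ge(1-\delta)ah$ for $a\le q$, and $(1+2\delta)f_q\ge2(1-\delta)\sum_{a<q}g_a$. The result follows.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{unif}.}

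\begin{proof}
\emph{Step 1: change of measure.} Write the $j$-th row of $A$ as $\sigma_ju_j^\top$, with $|u_j|=1$ and $\sigma_j^2=\Sigma_{jj}$. Thus
\[
\Sigma_{jk}=\sigma_j\sigma_k\,u_j^\top u_k,\qquad\xi_{jk}=\sigma_j\sigma_k\,u_j^\top\Gamma u_k .
\]
Add a dummy index $0$ with $u_0=0$. Let $\rho_m$ be the probability giving mass $\sigma_j^2/T_m$ to each $j\in m$, and the remaining mass to $0$. Since $A^\top A\preceq I$,
\begin{equation}\label{Lam}
\Lambda(m):=\sum_j\rho_m(j)u_ju_j^\top\preceq\frac I{T_m}\preceq\frac{\delta^2}qI .
\end{equation}
Let $\pi(0)=1/2$ and $\pi(j)=\sigma_j^2/(2\tr\Sigma)$. The definition of $T_m$ gives $\rho_m\le e^\ell\pi$ for every $m$.

Consider labelled sequences $\omega=(j_a,\epsilon_a)_{a\le2q}$, with $j_a\in\{0,\dots,p\}$ and $\epsilon_a\in\{0,1\}$. We call \emph{sampling law} any law under which the $j_a$ are i.i.d.\ from some $\rho_{m'}$ and $\epsilon_a=\mathbf 1\{j_a\in m\}$ for some $m$. We write $\E_\omega$ for the corresponding expectation, the data being fixed. Let $\mu$ be the law under which the indices are drawn from $\pi$, the labels are uniform, and all are independent. Every sampling law has density at most $(2e^\ell)^{2q}\le e^{3q\ell}$ with respect to $\mu$. For the marginal law of $(j_1,\dots,j_q)$, the density is at most $e^{q\ell}$.

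Let $U$ have columns $u_{j_1},\dots,u_{j_q}$, let $U'$ have columns $u_{j_{q+1}},\dots,u_{j_{2q}}$, and let $P$ be the projection onto the range of $U$. Integrate \eqref{e1} with respect to $\mu$ and apply Markov's inequality. Outside an event of probability $e^{-q}$, the $\mu$-average of the positive part in \eqref{e1} is at most $\delta e^{-q\ell}$. Hence, for all sampling laws at once,
\begin{equation}\label{t1}
\E_\omega\|P\Gamma P\|^2\le(1+\gamma^2+C\delta)\,q^2/n .
\end{equation}
Similarly, let $\omega\mapsto B(\omega)$ be a fixed map into the matrices of rank at most $q$. Outside an event of probability $e^{-q\ell}$, the $\mu$-average of the square in \eqref{e2} is at most $e^{-3q\ell}$. By the Cauchy--Schwarz inequality, for all sampling laws at once,
\begin{equation}\label{t2}
\E_\omega|\langle B,\Gamma\rangle|\le(C_0+1)\big(\E_\omega\nu(B)^2\big)^{1/2}.
\end{equation}
We use \eqref{t2} for three maps: $UU^\top$, and the maps $Q_1$, $Q_2$ of Step 4. These three bounds and \eqref{t1} hold together with probability at least $1-4e^{-q}$. We work on this event from now on.

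\emph{Step 2: proof of \eqref{u1}.} Sample from $\rho_m$. We have $\tr(\Lambda(m)\Gamma\Lambda(m)\Gamma)=\|\xi_m\|^2/T_m^2$. By \eqref{Lam}, Lemma~\ref{span} applies conditionally on the data, with $B=\Gamma$. Combining it with \eqref{t1} gives \eqref{u1}.

\emph{Step 3: proof of \eqref{u2}.} If $T_m>\tau_m$, then $w_m=w_\emptyset$ and there is nothing to prove. Otherwise, sample from $\rho_m$. Then $\E_\omega\langle UU^\top,\Gamma\rangle=q\tr\xi_m/\tau_m$, and $\E_\omega\|UU^\top\|^2\le q+q^2/\tau_m\le2q$ by \eqref{Lam}. From \eqref{t2} and \eqref{nu},
\[
|\tr\xi_m|\le C\tau_m\sqrt{q/n}\le\delta\tau_m .
\]
Moreover $\|S_m\|^2\le2\tau_m+2\|\xi_m\|^2\le\delta\tau_m^2$, by \eqref{u1} and $\tau_m\ge\delta^{-4}$. We conclude with \eqref{vhat}.

\emph{Step 4: proof of \eqref{u3}.} Sample from $\rho=\rho_{m\cup m_0}$, with labels indicating membership in $m$. Put $T=T_{m\cup m_0}\le T_m+T_{m_0}$ and $D=\Sigma_m-\Sigma_{m_0}$. Then $\|D\|_\op\le1$ and $\|D\|^2\le b_m+b_{m_0}$. Define
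\[
c(j,k)=u_j^\top u_k\,\big(\mathbf 1\{j,k\in m\}-\mathbf 1\{j,k\in m_0\}\big),\qquad H=\big(c(j_a,j_{q+b})\big)_{a,b\le q},\qquad Q=UHU'^\top .
\]
These two matrices depend on $m$ only through $\omega$. With $s=\|D\|/T$, we have
\begin{equation}\label{Q}
\E_\omega\langle Q,\Gamma\rangle=\frac{q^2}{T^2}\langle D,\xi\rangle,\qquad\E_\omega\|H\|^2=q^2s^2 .
\end{equation}
We now split $Q$ into a part of bounded operator norm and a part of small Frobenius norm. Let $\bar U$, $\bar U'$ and $\bar H$ be obtained by capping the singular values of $U$, $U'$ and $H$ at $1$, $1$ and $1/\delta$ respectively. Set $Q_1=\bar U\bar H\bar U'^\top$ and
\[
Q_2=Q-Q_1=(U-\bar U)HU'^\top+\bar UH(U'-\bar U')^\top+\bar U(H-\bar H)\bar U'^\top .
\]
As operators on $L^2(\rho)$, the kernels $c(j,k)$ and $u_j^\top u_k$ have the same nonzero eigenvalues as $D/T$ and $\Sigma_{m\cup m_0}/T$. Their operator norms are therefore at most $1/T$. Also, $|c(j,k)|\le|u_j^\top u_k|\le1$, and $\sum_k\rho(k)(u_j^\top u_k)^2\le1/T$ for each $j$ by \eqref{Lam}.

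Expand $\|HH^\top\|^2=\sum H_{ab}H_{a'b}H_{a'b'}H_{ab'}$, and separate the terms according to whether $a=a'$ and whether $b=b'$. This gives
\[
\E_\omega\|HH^\top\|^2\le q^2s^2+\frac{2q^3s^2}T+\frac{q^4s^2}{T^2}\le4q^2s^2 .
\]
Since $\|H-\bar H\|\le\delta\|HH^\top\|$, we obtain $\E_\omega\|H-\bar H\|^2\le4\delta^2q^2s^2$.

Next, let $y=(\varphi(j_a))_{a\le q}$ for a real function $\varphi$ with $\varphi(0)=0$. As $(t-1)_+\le|t^2-1|$ for $t\ge0$, we have $|(U-\bar U)y|\le|(U^\top U-I)y|$. The $a$-th entry of the last vector is $\sum_{b\ne a}u_{j_a}^\top u_{j_b}\varphi(j_b)$. Expanding its square, we get
\[
\E_\omega|(U-\bar U)y|^2\le\Big(\frac qT+\frac{q^2}{T^2}\Big)\E_\omega|y|^2\le2\delta^2\,\E_\omega|y|^2,\qquad\text{hence}\quad\E_\omega|Uy|^2\le4\,\E_\omega|y|^2 .
\]
The same bounds hold for $U'$. Conditionally on the second half of $\omega$, they apply to the columns of $HU'^\top$. Conditionally on the first half, they apply to the rows of $H$. The three terms of $Q_2$ thus have mean squared norms at most $8$, $2$ and $4$ times $\delta^2q^2s^2$. Therefore $(\E_\omega\|Q_2\|^2)^{1/2}\le7\delta qs$.

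Finally, $\|Q_1\|\le\|H\|$ and $\|Q_1\|_\op\le1/\delta$. The ranges of $Q_1$ and $Q_2$ lie in that of $U$, so \eqref{t2} applies to both. With \eqref{Q} and \eqref{nu}, it gives
\[
\frac{q^2}{T^2}|\langle D,\xi\rangle|\le C\delta q^2\Big(\frac s{\sqrt n}+\frac1n\Big).
\]
Hence $|\langle D,\xi\rangle|\le C\delta(\|D\|^2+T^2/n)$, which proves \eqref{u3}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}

\begin{proof}
Put $F(m)=b_m+2\hat v_m-\|\xi_m\|^2$. Then $\E F(m_0)=R_*$ and
\[
\crit(m)=\|S\|^2-\|\Sigma\|^2+F(m)-2\langle\Sigma_m,\xi\rangle .
\]
The definition of $\hat m$ thus gives $F(\hat m)\le F(m_0)+2\langle\Sigma_{\hat m}-\Sigma_{m_0},\xi\rangle$.

Let $\Omega$ be the event of Proposition~\ref{unif}, and let $X=b_{\hat m}+w_{\hat m}$. On $\Omega$, \eqref{u1} and \eqref{u2} imply
\[
\|\hat\Sigma-\Sigma\|^2\le(1+\gamma^2+C\delta)X,\qquad F(\hat m)\ge(1-\gamma^2-C\delta)X-2w_\emptyset .
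\]
By \eqref{tau}, $b_{m_0}+w_{m_0}\le2R_*+w_\emptyset$. Since $1-\gamma^2\ge\varepsilon$, for $\delta$ small enough we deduce from \eqref{u3} that, on $\Omega$,
\begin{equation}\label{good}
\|\hat\Sigma-\Sigma\|^2\le\frac{1+\gamma^2+C\delta}{1-\gamma^2-C\delta}\,\big(F(m_0)+C\delta R_*+3w_\emptyset\big).
\end{equation}
Note that $\E[F(m_0)\mathbf 1_\Omega]\le R_*+\E[\|\xi\|^2\mathbf 1_{\Omega^c}]$. On $\Omega^c$, we use a crude bound of the kind that leads to \eqref{old}:
\[
\|\hat\Sigma-\Sigma\|^2\le2\crit(m_0)+2\|\xi\|^2\le4R_*+6\|\xi\|^2+4\hat v_{m_0}.
\]
Let $\alpha=1+\eta/4$. By Minkowski's inequality, the $L^{2\alpha}$ norm of $|x|^2$ is at most $C\tr\Sigma$. By the Marcinkiewicz--Zygmund inequality in a Hilbert space and by \eqref{vhat}, the $L^\alpha$ norms of $\|\xi\|^2$ and $\hat v_{m_0}$ are then at most $C(\tr\Sigma)^2/n$. As $q\ge\ell/\delta^2$, we have $\PP(\Omega^c)\le\delta$ and $\PP(\Omega^c)^{1-1/\alpha}\le4e^{-2\ell}=\delta^2e^{-L}$. H\"older's inequality gives
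\[
\E\big[(\|\xi\|^2+\hat v_{m_0})\mathbf 1_{\Omega^c}\big]\le C\delta^2e^{-L}(\tr\Sigma)^2/n\le Cw_\emptyset .
\]
Together with \eqref{good}, this proves
\[
\E\|\hat\Sigma-\Sigma\|^2\le\frac{1+\gamma^2+C\delta}{1-\gamma^2-C\delta}\,\big((1+C\delta)R_*+Cw_\emptyset\big).
\]
By \eqref{tau}, $nw_\emptyset\le2\delta^2e^{-L}\tr\Phi+C(\delta)L^2$. It remains to choose $\delta$ small in terms of $\varepsilon$, $K$ and $\eta$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{eff}.}

\begin{proof}
We have $\tr\Sigma\le\tau_{m_0}+\sqrt{pb_{m_0}}$. By the Cauchy--Schwarz inequality and \eqref{tau},
\[
(\tr\Sigma)^2\le(1+p/n)(\tau_{m_0}^2+nb_{m_0})\le(1+p/n)(2nR_*+1).
\]
Moreover $(\tr\Sigma)^2=r^2$ and $\tr\Phi\le\E|x|^4\le C(\tr\Sigma)^2$. Hence $e^{-L_n}\tr\Phi\le C(nR_*+1)$. Apply Theorem~\ref{main} with $L=L_n$ under (H1), and with $L=\sup_nL_n$ under (H2). Then let $\varepsilon\to0$.
\end{proof}

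The three lower bounds rest on one observation: among many columns of pure noise, one can select a large number that are aligned with a given direction.

\begin{lem}\label{select}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ $\mathcal N(0,I_n)$, and let $u$ be a unit vector independent of them. Suppose that $k/n\to\infty$, $N/k\to\infty$ and $\log(N/k)=O(\sqrt n)$. With probability tending to one, there is a set $J$ of $k$ indices such that $G=\sum_{j\in J}\zeta_j\zeta_j^\top$ satisfies
\[
\big\|G/k-I-(a-1)uu^\top\big\|=o(\sqrt n),\qquad u^\top Gu\ge(1-o(1))ka,
\]
where $a\sim2\log(N/k)$ is deterministic.
\end{lem}

\begin{proof}
Condition on $u$. Let $g$ be standard Gaussian and define $h$ by $\PP(|g|\ge h)=2k/N$. Put $a=\E[g^2\mid|g|\ge h]$, so that $a\sim h^2\sim2\log(N/k)$. With probability tending to one, at least $k$ indices satisfy $|u^\top\zeta_j|\ge h$. Let $J$ consist of the first $k$ of them. Then $u^\top Gu\ge kh^2$.

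Given $J$, the selected vectors are i.i.d., with second moment matrix $I+(a-1)uu^\top$ and $\E|\zeta_j|^4=O(n^2)$. The mean squared Frobenius distance from $G/k$ to this matrix is thus $O(n^2/k)=o(n)$.
\end{proof}

We apply the lemma to the columns of the data matrix that have unit variance. Then $\|S_J\|=\|G\|/n$ and $|\Pi_Jx_i|^2=G_{ii}$. Put $w=k^2/n$. If $u=(1,\dots,1)^\top/\sqrt n$ and $2\log(N/k)/\sqrt n\to\theta>0$, the lemma gives
\begin{equation}\label{J}
\|S_J\|^2=(1+\theta^2+o(1))\,w,\qquad\frac1{n(n-1)}\sum_i|\Pi_Jx_i|^4=(1+o(1))\,w .
\end{equation}
Below, all statements about the data hold with probability tending to one. This is enough for lower bounds on the risk.

\medskip
\noindent\textbf{Proof of Proposition \ref{ex2}.}

\begin{proof}
Fix $\beta\in(1-\gamma^2,1)$. Let $s=\lfloor\sqrt n\rfloor$, $N=p-s$ and $k=\lceil n\sqrt N\rceil$, and define $\lambda>0$ by $s\lambda^2=\beta w$. Then $N=o(w)$, $s\lambda=o(k)$ and $\theta=\gamma$. Take $\Sigma=\mathrm{diag}(\lambda I_s,I_N)$ and $m_1=\{1,\dots,s\}$. Let $\mathcal M$ consist of $\emptyset$ and of all unions of $m_1$ with $k$ other indices.

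We have $R(\emptyset)\sim\beta w$, and every other model has risk $(1+o(1))w$. So $R_*\sim\beta w=s\|\Sigma\|_\op^2$, and \eqref{cond} holds. Also $\|S_{m_1}\|^2\sim\beta w$, since $v_{m_1}=\lambda^2(s^2+s)/n=o(w)$.

Let $m=m_1\cup J$. By \eqref{J}, $\|S_m\|^2\ge(\beta+1+\gamma^2-o(1))w$. Since $\E|\Pi_{m_1}x|^4=o(k^2)$, \eqref{vhat} and \eqref{J} give $\hat v_m\le(1+o(1))w$. Therefore
\[
\crit(m)-\crit(\emptyset)\le(1-\gamma^2-\beta+o(1))\,w<0 .
\]
It follows that $\hat m\ne\emptyset$ and $\|\hat\Sigma\|^2\ge2\hat v_{\hat m}$. Because $\log p=o(n)$, we have $\min_{j>s}S_{jj}\ge1-o(1)$, so $\tr\hat\Sigma\ge(1-o(1))k$. By \eqref{vhat}, $\|\hat\Sigma\|^2\ge(2-o(1))w$.

Outside the block $m_1\times m_1$, the squared norm of $\hat\Sigma$ is thus at least $(2-\beta-o(1))w$, while that of $\Sigma$ is $N=o(w)$. The lower limit of the risk ratio is therefore at least $(2-\beta)/\beta$. Let $\beta$ decrease to $1-\gamma^2$ slowly enough with $n$. Corollary~\ref{eff} gives the matching upper bound.
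\end{proof}

\noindent\textbf{Proof of Proposition \ref{ex3}.}

\begin{proof}
A model of size $j$ has risk $p-j+j(j+1)/n$. Hence $R_*\sim p$ and \eqref{cond} holds. Since $\tr\Phi=p(p+1)$, the upper bound follows from Theorem~\ref{main} with $L=(1-\varepsilon)\sqrt n$ and $\varepsilon$ arbitrarily small.

For the lower bound, fix $\theta\in(1,\gamma)$ and take $N=p$ and $k=\lceil pe^{-\theta\sqrt n/2}\rceil$. Then $w/p=\exp((\gamma-\theta+o(1))\sqrt n)$. By \eqref{J} and \eqref{vhat},
\[
\|\hat\Sigma\|^2\ge\|S\|^2-\crit(\hat m)\ge\|S_J\|^2-2\hat v_J\ge(\theta^2-1-o(1))\,w .
\]
As $\|\Sigma\|^2=p=o(w)$, the loss satisfies the same bound. Let $\theta$ decrease to $1$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{ex4}.}

\begin{proof}
Put $\lambda=\sqrt{np}$, so that $\|\Sigma\|_\op^2/n=p$. We have $R_*\le R(\{1\})\le3p$ and $\tr\Phi\le2(\tr\Sigma)^2\le8p^2$. This proves the first claim.

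Take $N=p-1$ and $k=\lceil\lambda L/4\rceil$, and let $u$ be the direction of the first column of the data matrix. In Lemma~\ref{select} we then have $a\sim L$, and $w\sim pL^2/16$. For $m=\{1\}\cup J$,
\[
\|S_m\|^2-S_{11}^2\ge2\sum_{j\in J}S_{1j}^2=\frac{2S_{11}}n\,u^\top Gu\ge(8-o(1))\,w .
\]
Since $a=o(\sqrt n)$, we have $\sum_iG_{ii}^2\le\|G\|^2=(1+o(1))nk^2$. As $\lambda=o(k)$, \eqref{vhat} gives $\hat v_m\le(1+o(1))w$. Hence
\[
\|\hat\Sigma\|^2\ge\|S_m\|^2-2\hat v_m\ge S_{11}^2+(6-o(1))\,w .
\]
Outside the entry $(1,1)$, the squared norm of $\Sigma$ is $p-1=o(w)$. The loss is therefore at least $(6-o(1))w=(3/8-o(1))pL^2$.
\end{proof}

\end{document}
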